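# The Constrained Knowledge Gradient Is Asymptotically Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Knowledge Gradient (cKG) is known to find the optimum of a finite search space as the budget $B$ tends to infinity. We determine its exact rate of convergence on a continuous space, for smooth Gaussian process priors and an initial design of polylogarithmic size. When the active constraints are observed with noise, the opportunity cost is $(\sum_k\lambda_k\sigma_k+o_P(1))\sqrt{\log B/B}$, where $\lambda_k$ are the Lagrange multipliers and $\sigma_k$ the noise levels. No policy has an asymptotically smaller posterior expected opportunity cost, even by a constant factor. The same optimality holds when constraints are evaluated separately at different costs, and we identify the limiting allocation of the budget. For deterministic constraints we obtain a faster rate.

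## 1 Introduction

In simulation-based design, feasibility is often as expensive to check as performance. The best design then tends to lie on a boundary whose position is uncertain. A recommendation too close to this boundary risks being useless, and one too far from it wastes performance.

Bayesian optimisation (BO) handles this trade-off with Gaussian process (GP) models of the objective and the constraints. The cKG policy of Ungredda and Branke (2021) selects the evaluation that most increases the expected utility of the recommendation. Their convergence theorem concerns a finite search space and gives no rate. It leaves open how much is lost by looking only one step ahead.

We show that with noisy constraints nothing is lost to first order. Our results are as follows.

1. We prove a lower bound, with an explicit constant, for every policy (Theorem 1).
2. We prove that cKG attains this bound, including the constant, in every dimension (Theorem 2, the main result).
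3. We determine where cKG samples and how it divides its budget between constraints (Theorem 3).
4. We give a faster rate for deterministic constraints (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes the algorithm and its guarantees, and Section 5 concludes. The appendix contains the formal statements and proofs.

## 2 Literature Review

Without constraints, Frazier et al. (2009) proved convergence of the Knowledge Gradient (KG) on finite sets. Bect et al. (2019) proved consistency on compact sets, and we borrow their view of the remaining loss as a supermartingale. Ryzhov (2016) and Li and Gao (2022) gave quantitative results for finitely many independent alternatives. Takeno (2026) lists the finite-sample analysis of KG under GP models as open, and bounds the expected regret of a different, unconstrained one-step rule.

With constraints, the closest result is the convergence theorem of Ungredda and Branke (2021). Wang Lin et al. (2025) extended cKG to separately evaluated constraints, a setting formalised through tasks by Hernández-Lobato et al. (2016), and observed experimentally that it favours the active ones. Wang et al. (2025) analysed constrained Expected Improvement (Schonlau et al., 1998) without noise. Up to logarithms, their bounds are $B^{-1/2}$ for squared exponential kernels and $B^{-\nu/(2\nu+d)}$ for Matérn kernels, under assumptions that differ from ours. We know of no earlier rate for cKG, and no earlier sharp constant for constrained BO on a continuous space.

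Several of our ingredients are classical. Nonlinear programs are generically nondegenerate (Spingarn and Rockafellar, 1979) and then stable under perturbation (Fiacco, 1976), and multipliers govern their statistical error (Shapiro, 1991). Scarlett (2018), among others, used the quadratic shape of GP paths near their maximum. The exponent $(\nu-1)/\nu$ in Theorem 4 is familiar from unconstrained stochastic approximation (Chen, 1988; Polyak and Tsybakov, 1990).

## 3 Problem Definition

Let $\mathbb X=[0,1]^d$. We seek the maximiser $x^*$ of $f$ over
$$F=\{x\in\mathbb X: c_k(x)\le0,\ k=1,\dots,K\}.$$
Write $\theta=(\theta_0,\dots,\theta_K)=(f,c_1,\dots,c_K)$. Evaluating output $k$ at $x$ returns $\theta_k(x)$ plus independent $N(0,\sigma_k^2)$ noise, with known $\sigma_k\ge0$.

A *task* is a set $J$ of outputs that are evaluated together at one point, at a cost $b_J>0$. We fix a family of tasks that covers all outputs, and the total cost may not exceed $B$. In the *coupled* setting of Ungredda and Branke, the only task is $\{0,\dots,K\}$ and its cost is 1.

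As in their work, an infeasible design has utility zero. The utility and the opportunity cost are
$$U(x)=f(x)\mathbf 1\{x\in F\},\qquad OC(x)=U^*-U(x),\qquad U^*=\sup_{\mathbb X}U .$$
We work on the event $E=\{F\ne\emptyset,\ \max_Ff>0\}$ that some feasible design is worth recommending.

## 4 The cKG Algorithm

### 4.1 Statistical Model

**Assumption 1.** The outputs $\theta_k$ are independent stationary GPs with known constant means and known nonzero kernels. Each kernel has a spectral density. Its reproducing kernel Hilbert space $H_k$ embeds continuously in the Hölder space $C^\nu(\mathbb R^d)$, for some non-integer $\nu>2$.

The squared exponential kernel satisfies this for every such $\nu$. A Matérn kernel satisfies it if its smoothness is at least $\nu$. The kernels may differ between outputs.

We write $\mathbb E_n$ for the posterior expectation after the initial design and $n$ further tasks. The posterior mean and standard deviation of $\theta_k$ are $\mu_k^n$ and $s_k^n$, and $\mathrm{PF}^n(x)$ is the posterior probability that $x\in F$.

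### 4.2 Recommended Solution

The recommendation $x_r^n$ maximises $\mathbb E_nU(x)=\mu_0^n(x)\mathrm{PF}^n(x)$. Denote the maximum by $V_n$. The posterior expected opportunity cost is
$$R_n=\mathbb E_nOC(x_r^n)=\mathbb E_nU^*-V_n .$$

### 4.3 Acquisition Function

The value of performing task $J$ at the point $u$ is
$$\mathrm{cKG}_n(u,J)=\mathbb E_n[V_{n+1}\mid u,J]-V_n=R_n-\mathbb E_n[R_{n+1}\mid u,J].\tag{1}$$
In the coupled setting this is the acquisition function of Ungredda and Branke, by the tower property. Let $G_n=\sup_{u,J}\mathrm{cKG}_n(u,J)/b_J$.

### 4.4 Overall Algorithm

**Assumption 2.** All outputs are first evaluated on a design of $o(B)$ points. Every point of $\mathbb X$ is within distance $(\log B)^{-q}$ of this design, where $q=q(d,\nu)$ is the constant from Lemma 1.

A grid of polylogarithmic size suffices. As long as every task is affordable, the algorithm then chooses a pair $(u,J)$ with
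$$\mathrm{cKG}_n(u,J)/b_J\ge(1-\delta_B)G_n,$$
where $\delta_B\to0$ is any deterministic tolerance. We write $x_{\rm end}$ and $R_{\rm end}$ for the final values of $x_r^n$ and $R_n$.

### 4.5 Theoretical Guarantees

Almost surely on $E$, the maximiser is unique and the constraints in $\mathcal A=\{k\ge1:c_k(x^*)=0\}$ have unique multipliers $\lambda_k>0$ (Lemma 2). We distinguish two events:
$$E_+=E\cap\{\mathcal A\ne\emptyset,\ \sigma_k>0\ \ \forall k\in\mathcal A\},\qquad E_0=E\cap\{\sigma_k=0\ \ \forall k\in\mathcal A\}.$$
They exhaust $E$ if the constraints are all noisy or all deterministic.

Spending a share $p_J$ of the budget on each task $J$ gives $\pi_k(p)=\sum_{J\ni k}p_J/b_J$ evaluations of output $k$ per unit cost. On $E_+$ define
$$\Lambda=\min_{p\ge0,\ \sum_Jp_J\le1}\ \sum_{k\in\mathcal A}\frac{\lambda_k\sigma_k}{\sqrt{\pi_k(p)}},\qquad \omega_B=\sqrt{\frac{\log B}{B}}.\tag{2}$$
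By strict convexity, the optimal values $\pi_k^*$, $k\in\mathcal A$, are unique. Theorem 2 states that
$$\frac{OC(x_{\rm end})}{\omega_B}\to\Lambda\quad\text{and}\quad\frac{R_{\rm end}}{\omega_B}\to\Lambda\qquad\text{in probability on }E_+ .$$
By Theorem 1, no policy improves on the second limit. We compare policies through this posterior expectation because it charges for the risk of infeasibility.

In the coupled setting $\Lambda=\sum_k\lambda_k\sigma_k$. Given the multipliers, this does not depend on the dimension, the kernels or the noise in the objective.

If outputs can be evaluated separately at additive costs $b_k$, then
$$\Lambda=\Big(\sum_{k\in\mathcal A}(\lambda_k\sigma_k)^{2/3}b_k^{1/3}\Big)^{3/2}.$$
Constraint $k$ then receives a share of the budget proportional to its term in this sum (Theorem 3). This case includes the algorithm of Wang Lin et al. (2025) without their rule for skipping constraints that are almost certainly satisfied.

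On $E_0$, coupled cKG has opportunity cost $O_P((\log B/B)^{(\nu-1)/\nu})$ (Theorem 4). For squared exponential kernels and deterministic constraints, the model used by Ungredda and Branke, this is $O_P(B^{-1+\delta})$ for every $\delta>0$.

## 5 Conclusion

With noisy active constraints, the leading part of the opportunity cost is a safety margin of $\sqrt{\log B}$ posterior standard deviations per constraint, priced at its multiplier. cKG minimises this cost to first order, although it never computes the multipliers or solves (2).

The analysis has limitations. First, it needs a slowly growing initial design, which the finite-space convergence theorem does not. Second, the limits hold in probability under a correctly specified prior, and we prove no matching upper bound for the cost averaged over the prior. Third, the acquisition function must be maximised with vanishing relative error, which a fixed Monte Carlo discretisation does not guarantee. Finally, we do not cover optima at which noisy and deterministic constraints are active together.

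## Appendix: Theoretical Results

Lemmas 1–3 reduce the problem to a neighbourhood of a nondegenerate optimum, and Lemma 4 gives the lower bound. Lemmas 5–7 bound the one-step gain from below in terms of the remaining loss, with a sharp constant. Lemma 8 converts this into a rate.

Assumptions 1 and 2 hold unless stated otherwise, and $B$ is large. Put
$$\ell=\log B,\qquad\kappa=\ell^{-7},\qquad\beta=1/(\nu-1)\in(0,1).$$
The norm $\|\cdot\|$ is the $C^2(\mathbb X)$ norm, maximised over outputs. We write "neg" for terms that are $O(B^{-m})$ for every $m$.

When a single posterior is considered, we omit $n$, and $\mathbb E$, $\mathbb P$ and sd refer to that posterior. Its error is $e=\theta-\mu$. Evaluating output $k$ at $u$ gives a standardised innovation $Z_k\sim N(0,1)$. The new mean is $\mu_k+v_kZ_k$ and the new error is $e_k-v_kZ_k$, where
$$v_k(x)=\operatorname{Cov}(e_k(x),Z_k)=\frac{\operatorname{Cov}(e_k(x),e_k(u))}{\sqrt{s_k(u)^2+\sigma_k^2}}\qquad(0/0=0).$$
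We bound $\mathrm{cKG}(u,J)$ from below by $\mathbb EU(x')-V$, for recommendations $x'$ that depend on the outcome of the evaluation.

### A.1 Reduction to a Local Problem

**Lemma 1.** *There is $q=q(d,\nu)$ such that every posterior after the initial design has the following properties.*

*(i) $\mathbb E\|e\|^2\le\kappa^2$ and $\mathbb P(\|e\|>1/\ell)=\mathrm{neg}$.*

*(ii) Let $\sigma_k>0$, and let output $k$ have been evaluated at $x_1,\dots,x_{N_k}$. If $L$ is a point value or a directional derivative and $0\neq\psi\in H_k$, then*
$$\operatorname{Var}(L\theta_k)\ge\frac{(L\psi)^2}{\|\psi\|_{H_k}^2+\sigma_k^{-2}\sum_i\psi(x_i)^2}.$$
*In particular, with $\varrho_k$ the prior correlation function,*
$$s_k(x)^2\ge\frac{\sigma_k^2}{C+\sum_i\varrho_k(x,x_i)^2}\ge\frac{\sigma_k^2}{C+N_k}\ge\frac cB.\tag{3}$$

*(iii) For every $k$, $x\in\mathbb X$ and $|h|\le C$, some $u\in\mathbb X$ gives $|\partial_hv_k(x)|\ge c\operatorname{sd}(\partial_he_k(x))^{2+\beta}$.*

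*Proof:* (i) Let $\delta=\ell^{-q}$. At least $c\delta^{-1/2}$ design points lie within $\sqrt\delta$ of any $x$. The average of their observations estimates $\theta_k(x)$ with mean squared error at most $C\sqrt\delta$. Hence $s_k^2\le C\sqrt\delta$.

Fix $2<\nu'<\min(\nu,3)$. The prior has a finite second moment in $C^{\nu'}$ by Kolmogorov's criterion. The centred prior has the law of $e$ plus an independent centred process, so Jensen's inequality gives $\mathbb E\|e\|^2_{C^{\nu'}}\le C$. For some $\gamma=\gamma(d,\nu')>0$ we have the interpolation inequality $\|e\|\le C\|e\|_{L^2}^\gamma\|e\|_{C^{\nu'}}^{1-\gamma}$. Thus $\mathbb E\|e\|^2\le C\delta^{\gamma/2}$, and $q=29/\gamma$ suffices. The tail bound follows from the Gaussian inequality $\mathbb P(\|e\|>x)\le4\exp(-x^2/(8\mathbb E\|e\|^2))$ (Ledoux and Talagrand, 1991, Section 3.1).

(ii) The posterior covariance is the reproducing kernel of $H_k$ under the squared norm in the denominator. Hence $\operatorname{Var}(L\theta_k)$ is the squared dual norm of $L$. For (3), take $\psi=\varrho_k(x,\cdot)$.

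(iii) Put $g=\operatorname{sd}(\partial_he_k(x))$ and $\psi=\operatorname{Cov}(\partial_he_k(x),e_k(\cdot))$. Then $\partial_h\psi(x)=g^2$, and $\psi$ has norm $g$ in the posterior Hilbert space. That norm dominates the norm of $H_k$. This also holds for $\sigma_k=0$, where the posterior space is the subspace of $H_k$ vanishing on the data. So $\|\psi\|_{C^\nu}\le Cg$. The Landau–Kolmogorov inequality on the cube,
$$\|\nabla\psi\|_\infty\le C\|\psi\|_\infty^{1-1/\nu}\|\psi\|_{C^\nu}^{1/\nu},$$
gives $\max_{\mathbb X}|\psi|\ge cg^{2+\beta}$. Take $u$ to be a maximiser of $|\psi|$. ∎

We treat the $2d$ faces of the box as known affine constraints. Let $\bar{\mathcal A}\supseteq\mathcal A$ be the active set including them. A problem in $E$ is *regular* if:

- its maximiser is unique;
- the active gradients are linearly independent;
- $\nabla f(x^*)=\sum_{\bar{\mathcal A}}\lambda_k\nabla c_k(x^*)$ with all $\lambda_k>0$;
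- the Hessian of $f-\sum\lambda_kc_k$ is negative definite on the tangent space of the active constraints.

**Lemma 2.** *Almost surely on $E$, the problem $\theta$ is regular.*

*Proof:* A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximiser (Kim and Pollard, 1990, Lemma 2.6). Apply this to $f$ on $F$, conditionally on the constraints.

For the rest we use a form of Bulinskaya's lemma (cf. Azaïs and Wschebor, 2009, Chapter 6). Let $Y$ be a random $C^1$ map from an open subset of $\mathbb R^m$ to $\mathbb R^{m'}$, with $m'\ge m$ and uniformly bounded one-point densities. Then almost surely its derivative has rank $m'$ at every zero. In particular, there are no zeros if $m'>m$.

To see this, restrict to a bounded open set. There $\mathbb E\operatorname{vol}\{|Y|\le\delta\}\le C\delta^{m'}$, so Fatou's lemma gives $\liminf_{\delta\to0}\delta^{-m'}\operatorname{vol}\{|Y|\le\delta\}<\infty$ almost surely. Near a zero of rank $j<m'$, the set $\{|Y|\le\delta\}$ contains a box with $j$ sides $c\delta$ and $m-j$ sides $D\delta$, for any fixed $D$ and small $\delta$. This would make the limit infinite.

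Now fix a relatively open face of $\mathbb X$ of any dimension, with tangential gradient $\nabla'$. Fix also $A\subseteq\{1,\dots,K\}$ and $j\in A\cup\{0\}$, and let
$$Y(x,\lambda)=\Big(\nabla'\theta_j(x)-\sum_{k\in A\setminus\{j\}}\lambda_k\nabla'c_k(x),\ (c_k(x))_{k\in A}\Big).$$
Its densities are bounded, because the vectors $(\theta_k(x),\nabla\theta_k(x))$ are independent and nondegenerate.

For $j\in A$ there are more equations than unknowns, which proves linear independence. Multipliers therefore exist and give a zero of the map with $j=0$. A vanishing multiplier would remove one unknown or, for a box constraint, add one equation on a normal derivative. Both are excluded in the same way. Finally, the derivative at the zero is invertible, so the restricted Hessian is nonsingular. It is negative semidefinite at a maximum, hence negative definite. ∎

Fix a regular problem $\theta^\circ$ with value $f^\circ>0$. In the lemmas below, $\mathcal A$, $\bar{\mathcal A}$, $\lambda_k$, $\Lambda$ and $\pi^*$ refer to $\theta^\circ$. Constants $c,C>0$ may depend on $\theta^\circ$ and the model, but not on $\varepsilon$, $n$ or $B$. The threshold for large $B$ may depend on $\varepsilon$.

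**Lemma 3.** *For every small $\varepsilon>0$ there are $r_0,\eta>0$ such that the following holds whenever $\|\vartheta-\theta^\circ\|\le3\eta$. The problem $\vartheta$ has a unique maximiser $\hat x$, with value $\hat f$, active set $\bar{\mathcal A}$, and multipliers within a factor $1\pm\varepsilon$ of the $\lambda_k$.*

*Let $a_k=-\vartheta_k(x)$ for $k\in\bar{\mathcal A}$, and let $t$ be the projection of $x-\hat x$ on the tangent space of $\theta^\circ$. Then $y=(a,t)$ identifies a neighbourhood of $\hat x$ in $\mathbb X$ with*
$$Q=\{|y|_\infty\le r_0,\ a_k\ge0\text{ for }k\in\bar{\mathcal A}\setminus\mathcal A\}.$$
*This map and its inverse have $C^2$ norm at most $C$. On $Q$ the inactive constraints are at most $-c$, and*
$$|\vartheta_0-f^\circ|\le\varepsilon f^\circ,\qquad|\partial_{a_k}\vartheta_0+\lambda_k|\le\varepsilon\lambda_k,\qquad c|t|^2\le\hat f-\vartheta_0(0,t)\le C|t|^2.\tag{4}$$
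*Every $x\in\mathbb X$ with $\max_{k\ge1}\vartheta_k(x)\le\eta$ and $\vartheta_0(x)\ge\hat f-\eta$ lies in $Q$.*

*Proof:* Extend the functions beyond the cube by a bounded linear extension operator on $C^2$. By regularity, the first-order optimality system with active set $\bar{\mathcal A}$ has an invertible Jacobian. The implicit function theorem gives a solution $\hat x$, with multipliers, that depends continuously on $\vartheta$. The inverse function theorem gives the coordinates, uniformly in $\vartheta$.

At $y=0$, the $a$-gradient of $\vartheta_0$ is minus the multiplier vector and the $t$-gradient vanishes. For $\vartheta=\theta^\circ$, the $t$-Hessian at $0$ is the restricted Hessian of the Lagrangian. Continuity gives (4) and the bound on inactive constraints for small $r_0$ and $\eta$.

The last assertion follows from compactness and uniqueness of the maximiser of $\theta^\circ$, after decreasing $\eta$. Together with (4), it shows that $\hat x$ is the unique global maximiser. ∎

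Call a posterior *local* if $\|\mu-\theta^\circ\|\le2\eta$. All $o(1)$ terms in the lemmas are uniform over local posteriors.

**Localisation.** For each regular $\theta^\circ$ in the event under study, choose $\varepsilon$ as small as required. Since $C^2(\mathbb X)$ is separable, finitely many of the open balls of radius $\eta$ around these problems cover the event up to an arbitrarily small probability. By Lemma 1(i), $\mu^0\to\theta$ in probability, so $\mu^0$ also lies in one of these balls, up to a further probability $o(1)$.

Condition on the initial data and fix such a ball. Let $\mathcal L$ be the event that all posteriors of the run are local. Since $\|\mu^n-\mu^0\|\le\mathbb E_n\|\theta-\mu^0\|$, Doob's inequality gives $\mathbb P_0(\mathcal L)\ge1-\kappa/\eta$. Likewise $\|\theta-\theta^\circ\|\le2\eta$ with probability $1-o(1)$. The multipliers and the constant $\Lambda$ of $\theta$ are then within a factor $1\pm\varepsilon$ of those of $\theta^\circ$. It therefore suffices to prove our limits in this situation, up to errors $C\varepsilon$.

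### A.2 A Lower Bound for Every Policy

In Sections A.2 and A.3 we take $\theta^\circ\in E_+$, except in Lemmas 5 and 8, which hold for every regular $\theta^\circ$. As $N_k\to\infty$, equations (2) and (3) give, for every $x$,
$$\sqrt\ell\sum_{\mathcal A}\lambda_ks_k(x)\ge(1-o(1))\Lambda\omega_B.\tag{5}$$

**Lemma 4.** *Let the posterior be local. If $\mathbb E\,OC(x)\le\ell\omega_B$, then with posterior probability $1-o(1)$,*
$$OC(x)\ge(1-2\varepsilon)\sqrt\ell\sum_{\mathcal A}\lambda_ks_k(x).$$
*Consequently $\mathbb E\,OC(x)\ge(1-3\varepsilon)\Lambda\omega_B$ for every $x$.*

*Proof:* When $\|e\|\le1/\ell$, Lemma 3 applies to $\theta$, and an infeasible point costs $U^*\ge c$. Thus $\mathbb P(x\notin F)\le C\ell\omega_B$. By the Gaussian tail asymptotics, $-\mu_k(x)\ge(1-o(1))\sqrt\ell\,s_k(x)$ for $k\in\mathcal A$.

Hence, with probability $1-o(1)$, we have $\|e\|\le1/\ell$, $x\in F$, $OC(x)\le\eta$, and $-c_k(x)\ge(1-o(1))\sqrt\ell\,s_k(x)$ for all $k\in\mathcal A$. Lemma 3 with $\vartheta=\theta$ then gives $OC(x)\ge(1-\varepsilon)\sum_{\mathcal A}\lambda_k|c_k(x)|$.

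The last claim follows from (5) if $\mathbb E\,OC(x)\le\ell\omega_B$, and is immediate otherwise. ∎

**Theorem 1.** *For any sampling and recommendation rule that satisfies Assumption 2, the posterior expected opportunity cost of the final recommendation is at least $(\Lambda-o_P(1))\omega_B$ on $E_+$. For any rule, with or without an initial design, the prior expected cost satisfies*
$$\liminf_{B\to\infty}\mathbb E[OC]/\omega_B\ge\mathbb E[\Lambda\mathbf 1_{E_+}].$$

*Proof:* The first claim follows from Lemma 4 and localisation. For the second, let the rule be preceded by an initial design that it ignores. This changes the budget by $o(B)$ and leaves $OC$ unchanged. Now apply the first claim and Fatou's lemma. ∎

### A.3 cKG Attains the Bound

For a local posterior we use the coordinates of Lemma 3 with $\vartheta=\mu$. Constraint $k\in\mathcal A$ then holds at $y$ exactly when $e_k(y)\le a_k$. Define
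$$S=\max_{k\in\mathcal A}s_k(0),\qquad g=\max_{k\in\mathcal A\cup\{0\},\ i}\operatorname{sd}(\partial_{t_i}e_k(0)),$$
with empty maxima equal to zero. Both are at most $C\kappa$. By Taylor's theorem, for $k\in\mathcal A$,
$$|s_k(a,t)-s_k(0)|\le Cg|t|+C\kappa(|a|+|t|^2).\tag{6}$$

**Lemma 5.** *For a local posterior and $1\le z\le\ell$,*
$$\mathbb EU^*\le\hat f+C(S+g^2)+\mathrm{neg},$$
$$V\ge\hat f-(1+\varepsilon)z\sum_{\mathcal A}\lambda_ks_k(0)-CS-C\Phi(-z)-\mathrm{neg}.$$
*Moreover, $x_r\in Q$ and $0<V\le\mu_0(x_r)\le\hat f$.*

*Proof:* Suppose $\|e\|\le1/\ell$. The point with $a_k=1/\ell$ for $k\in\mathcal A$ and other coordinates zero is feasible, so $U^*\ge\hat f-C/\ell$. By Lemma 3, $x^*$ is a point $(a,t)\in Q$ with active set $\bar{\mathcal A}$. Hence $a_k=e_k(a,t)$ for $k\in\mathcal A$, and the box coordinates vanish.

Put $X_0=\sum_{\mathcal A}|e_k(0)|$ and $X_1=\sum_{\mathcal A\cup\{0\}}|\nabla_te_k(0)|$. For $k\in\mathcal A\cup\{0\}$,
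$$|e_k(a,t)-e_k(0)|\le X_1|t|+C(|a|+|t|^2)/\ell .$$
It follows that $|a|\le C(X_0+X_1|t|+|t|^2/\ell)$. By (4),
$$U^*\le\hat f+e_0(0)+CX_0+CX_1|t|-c|t|^2\le\hat f+e_0(0)+CX_0+CX_1^2 .$$
Taking expectations proves the first bound, since the event $\|e\|>1/\ell$ contributes neg.

For the second, take $a_k=zs_k(0)+S$ for $k\in\mathcal A$ and other coordinates zero. By (6) and $\kappa z^2\to0$, we have $a_k\ge zs_k(a,0)$. This point is therefore infeasible with probability at most $K\Phi(-z)+\mathrm{neg}$. Now apply (4).

With $z=\sqrt\ell$ we get $V\ge\hat f-o(1)$. Therefore $\mu_0(x_r)\ge\hat f-o(1)$ and $\mathrm{PF}(x_r)\ge c$. The latter forces $\mu_k(x_r)\le C\kappa$ for $k\ge1$, so $x_r\in Q$. By (4), we then have $\mathrm{PF}(x_r)>1/2$. Thus $x_r$ is feasible for $\mu$, and $\mu_0(x_r)\le\hat f$. ∎

We next identify the safety margin. On $Q$, define for $k\in\mathcal A$
$$z_k=\frac{a_k}{s_k},\qquad P=\prod_{\mathcal A}\Phi(z_k),\qquad M=\mu_0P,\qquad w_k=\frac{M\varphi(z_k)}{s_k\Phi(z_k)},$$
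and set $w_0=-P$. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. Differentiating $s_k^2=\mathbb Ee_k^2$ gives
$$|\partial_hs_k|\le\operatorname{sd}(\partial_he_k),\qquad|\partial_h^2s_k|\le\operatorname{Var}(\partial_he_k)/s_k+C\kappa|h|^2.\tag{7}$$

Let $\bar y=(\bar a,\bar t)$ maximise $M$ on $Q$. As $S\ge cB^{-1/2}$, Lemma 5 with $z=\sqrt\ell$ gives $M(\bar y)\ge V\ge\hat f-C\sqrt\ell S$. Hence $P(\bar y)>1/2$ and $\bar a\ge0$. Then (4) yields
$$|\bar a|+|\bar t|^2\le C\sqrt\ell\,S,\qquad P(\bar y)=1-o(1).\tag{8}$$
From now on, functions without an argument are evaluated at $\bar y$.

For $k\in\mathcal A$, the condition $\partial_{a_k}M=0$ reads
$$w_k=-P\,\partial_{a_k}\mu_0+\sum_{j\in\mathcal A}w_jz_j\,\partial_{a_k}s_j .$$
Since $w_j\le C\sqrt B\varphi(z_j)$, we have $w_jz_j\le C+\sqrt{2\ell}\,w_j$. Also $|\partial_{a_k}s_j|\le C\kappa$. So the $w_k$ are bounded and the sum is $o(1)$. We conclude that
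$$|w_k-\lambda_k|\le2\varepsilon\lambda_k,\qquad z_k^2=2\log(1/s_k)+O(1),\qquad1\le z_k\le C\sqrt\ell.\tag{9}$$
Writing $h_k$ for the $a_k$-component of a direction $h$, we also obtain
$$\partial_h\log w_k=-\frac{z_kh_k}{s_k}+\frac{(z_k^2-1)\partial_hs_k}{s_k}+O(|h|),\qquad\mu_0\,\partial_hP=\sum_{\mathcal A}w_k(h_k-z_k\partial_hs_k).\tag{10}$$

The next lemma evaluates a recommendation that responds linearly to the new observations. Let $\Gamma(h)^2=\sum_{\mathcal A}\operatorname{Var}(\partial_he_k(\bar y))$ and
$$\mathcal Q(h)=(1+\varepsilon)\sum_{\mathcal A}\frac{w_kz_kh_k^2}{s_k}+\ell^3\sqrt B\,\Gamma(h)^2+C|h|^2 .$$

**Lemma 6.** *Let the posterior be local, fix $(u,J)$, and put $I=J\cap(\mathcal A\cup\{0\})$. Let $h^j$, $j\in I$, be directions with zero box coordinates, each satisfying*
$$\max_{\mathcal A}|h_k|+\Gamma(h)+|h|^2\le\ell^{-4}B^{-1/2}.\tag{11}$$
*Then*
$$\mathrm{cKG}(u,J)\ge\sum_{j\in I}\Big[-\partial_{h^j}(v_jw_j)-\tfrac12\mathcal Q(h^j)\Big]-\mathrm{neg}.$$

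*Proof:* Set $v_k=0$ for $k\notin I$. After the evaluation, $M$ becomes the function
$$M'=(\mu_0+v_0Z_0)\prod_{\mathcal A}\Phi(z_k'),\qquad z_k'=\frac{a_k-v_kZ_k}{s_k'},\qquad s_k'=\sqrt{s_k^2-v_k^2}.$$
Let $\Delta=\sum_IZ_jh^j$ if $\max_I|Z_j|\le\ell$, and $\Delta=0$ otherwise. Recommend $\bar y+\Delta$, which lies in $Q$ by (8). The probability that an inactive constraint fails anywhere on $Q$ is neg. Since $V\le M(\bar y)=\mathbb EM'(\bar y)$,
$$\mathrm{cKG}(u,J)\ge\mathbb E[M'(\bar y+\Delta)-M'(\bar y)]-\mathrm{neg}.$$
We expand to second order in $\Delta$.

For the first-order term, the identity $\mathbb E[Z_k\mathbf 1\{e_k\le a_k\}]=-v_k\varphi(z_k)/s_k$ and independence of the outputs give
$$\mathbb E[Z_jM'(y)]=-v_j(y)w_j(y)\qquad(y\in Q,\ j\in I).$$
As $|\nabla M'|\le CB(1+|Z|)^2$, we may differentiate under the expectation, and the truncation at $\ell$ costs neg. Thus
$$\mathbb E\,\partial_\Delta M'(\bar y)=-\sum_I\partial_{h^j}(v_jw_j)+\mathrm{neg}.$$

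For the second-order term, work on the segment from $\bar y$ to $\bar y+\Delta$, with $\max_I|Z_j|\le\ell$. Let $\gamma=\Gamma(\Delta)+C\kappa|\Delta|^2$. For $k\in\mathcal A$, it bounds $\operatorname{sd}(\partial_\Delta e_k)$ on the segment, and hence also $|\partial_\Delta v_k|$, $|\partial_\Delta s_k|$ and $|\partial_\Delta s'_k|$.

By (11) and (3), $|\Delta_k|+\gamma\le C\ell^{-3}s_k$. Also $|v_k(y)|\le s_k(y)s_k(u)/\sigma_k\le C\kappa s_k(y)$. Along the segment we therefore have
$$s_k'=(1+O(\ell^{-3}))s_k,\qquad z_k'=z_k+O(\ell^{-5/2}),\qquad\frac{\varphi(z_k')}{s_k'}=(1+o(1))\frac{\varphi(z_k)}{s_k}=O(1).$$
Differentiate $s_k'z_k'=a_k-v_kZ_k$ twice, and use (7) for the new error. This gives
$$s_k'\,\partial_\Delta z_k'=\Delta_k+O(\ell\gamma),\qquad|s_k'\,\partial^2_\Delta z_k'|\le C\Big(|\Delta|^2+\frac{|\Delta_k|\gamma+\ell\gamma^2}{s_k}\Big).$$
In particular $\partial_\Delta\Phi(z_k')=O(|\Delta|)$, because $\gamma\le C\kappa|\Delta|$. The factor $\mu_0+v_0Z_0$ has bounded $C^2$ norm and equals $\mu_0(\bar y)+o(1)$. Using
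$$\partial_\Delta^2\Phi(z')=\varphi(z')\big[\partial_\Delta^2z'-z'(\partial_\Delta z')^2\big]$$
and Young's inequality, we obtain
$$-\partial_\Delta^2M'\le(1+\varepsilon)\sum_{\mathcal A}\frac{w_kz_k\Delta_k^2}{s_k}+\frac C\varepsilon\ell^{5/2}\sqrt B\gamma^2+C|\Delta|^2\le\mathcal Q(\Delta).$$
The last step uses $\sqrt B|\Delta|^2\le1$. Finally, $\mathcal Q$ is a nonnegative quadratic form, so $\mathbb E\mathcal Q(\Delta)\le\sum_I\mathcal Q(h^j)$. ∎

**Lemma 7.** *Every local posterior satisfies*
$$G\ge\min\Big\{(1-C\varepsilon)\frac{R^3}{2\Lambda^2\ell},\ \frac{\ell^2R}B\Big\}.$$

*Proof:* Lemma 5 with $z=\sqrt\ell$ gives
$$R\le(1+\varepsilon)\sqrt\ell\sum_{\mathcal A}\lambda_ks_k(0)+C(S+g^2).\tag{12}$$
The lower bounds on $G$ found below exceed a fixed power of $1/B$, so they absorb the neg terms.

*Case 1: $g^2\le S/\ell$.* Here we move the recommendation in the normal directions. By (6) and (8), $s_k(\bar y)=s_k(0)+o(S)$. Hence $R\le(1+2\varepsilon)\sqrt\ell\sum_{\mathcal A}\lambda_ks_k$.

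Evaluate at $u=\bar y$. For $k\in\mathcal A$ we then have $v_k=(1+o(1))s_k^2/\sigma_k$ and $|\nabla v_k|\le C\kappa v_k/s_k$. Put
$$\alpha=\min\{1,\ \ell^2B^{-1/2}/S\},\qquad W_k=w_kz_kv_k^2/s_k .$$
Let $h^0=0$, and let $h^k$ be the step of length $\alpha v_k$ along $a_k$. Condition (11) holds because $\alpha v_k\le C\ell^2\kappa B^{-1/2}$. By (10),
$$-\partial_{h^k}(v_kw_k)=(1+o(1))\alpha W_k .$$
Since $\Gamma(h^k)\le C\kappa\alpha v_k$ and $\alpha s_k\ell^3\sqrt B\kappa^2\le C\ell^5\kappa^2$,
$$\mathcal Q(h^k)\le(1+\varepsilon+o(1))\alpha W_k .$$
Lemma 6 now gives, for every task $J$,
$$\mathrm{cKG}(\bar y,J)\ge\tfrac12(1-2\varepsilon)\alpha\sum_{J\cap\mathcal A}W_k-\mathrm{neg}.$$
Divide by $b_J$ and average with the optimal shares in (2). Using (9),
$$G\ge(1-C\varepsilon)\frac\alpha2\sum_{\mathcal A}\frac{\pi_k^*\lambda_kz_ks_k^3}{\sigma_k^2}.$$

If $\alpha=1$, then $cB^{-1/2}\le s_k\le2\ell^2B^{-1/2}$, and (9) gives $z_k=(1+o(1))\sqrt\ell$. By Hölder's inequality,
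$$\Big(\sum_{\mathcal A}\lambda_ks_k\Big)^3\le\Big(\sum_{\mathcal A}\frac{\lambda_k\sigma_k}{\sqrt{\pi_k^*}}\Big)^2\sum_{\mathcal A}\frac{\pi_k^*\lambda_ks_k^3}{\sigma_k^2}.$$
The first factor on the right is $\Lambda^2$, so $G\ge(1-C\varepsilon)R^3/(2\Lambda^2\ell)$.

If $\alpha<1$, then $G\ge c\ell^2B^{-1/2}S^2\ge c\ell^4S/B\ge\ell^2R/B$.

*Case 2: $g^2>S/\ell$.* Here we move along the boundary. We have $g^2\ge cB^{-1/2}/\ell$, and $R\le C\ell^{3/2}g^2$ by (12). By (6) and (8), $s_k\le Cg$ for $k\in\mathcal A$, and $|\bar y|\le C\ell g$. The standard deviations that define $g$ therefore change by at most $C\kappa\ell g=o(g)$ between $0$ and $\bar y$.

Let output $j$ and coordinate $t_i$ attain $g$. Take $k=j$ if $j\in\mathcal A$, and any $k\in\mathcal A$ if $j=0$. Let $h$ have $t_i$-component 1, $a_k$-component $\xi$, and no other components. We choose $\xi$ so that $\partial_hw_j=0$. By (10), this is possible with $|\xi|\le C\ell g$:

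- if $j\in\mathcal A$, then $\partial_{a_j}\log w_j=-(1+o(1))z_j/s_j$ and $|\partial_{t_i}\log w_j|\le C\ell g/s_j$;
- if $j=0$, then $\partial_{a_k}P\ge c$ and $|\partial_{t_i}P|\le C\sqrt\ell g$.

It follows that $\operatorname{sd}(\partial_he_j)\ge g/2$, $\Gamma(h)\le Cg$ and $\mathcal Q(h)\le C\ell^3\sqrt Bg^2$. By Lemma 1(iii), some $u$ gives
$$|\partial_h(v_jw_j)|=|w_j\,\partial_hv_j|\ge cg^{2+\beta}.$$

Apply Lemma 6 to a task containing $j$. Take $h^j=\pm\tau h$ with the favourable sign, where $\tau=\ell^{-4}B^{-1/2}g^\beta$, and set the other directions to zero. Condition (11) holds since $\ell g\to0$. We get
$$G\ge c\tau g^{2+\beta}-C\tau^2\ell^3\sqrt Bg^2\ge c\ell^{-4}B^{-1/2}g^{2+2\beta}\ge c\ell^{-7}B^{-(1+\beta)/2}R .$$
This exceeds $\ell^2R/B$ because $\beta<1$. ∎

**Lemma 8.** *Let $\Psi$ be convex and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$. Suppose $(1-\delta_B)G\ge\Psi(R)$ at every local posterior. Then $\rho=\mathbb E_0[R_{\rm end}\mathbf 1_{\mathcal L}]$ satisfies*
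$$(1-o(1))B\le\int_\rho^C\frac{dx}{\Psi(x)}.$$

*Proof:* Let $T_n$ be the cost spent at posterior $n$, and let $\hat G_n$ be the cKG value per unit cost of the next evaluation. Let $\chi_n$ indicate that posteriors $0,\dots,n$ are local. For $T_n\le T<T_{n+1}$ put
$$\tilde R(T)=\chi_n\big(R_n-(T-T_n)\hat G_n\big).$$
By (1), $\chi_n\mathbb E_nR_{n+1}\le\tilde R(T)\le\chi_nR_n$. Between jumps, the slope of $\tilde R$ is therefore at most $-\Psi(\tilde R)$. The time $T_{n+1}$ is known at step $n$, and the jump there has nonpositive conditional mean.

By Jensen's inequality, $m(T)=\mathbb E_0\tilde R(T)$ satisfies
$$m(T')\le m(T)-\int_T^{T'}\Psi(m(s))\,ds\qquad\text{for }T_0\le T\le T'\le B-\max_Jb_J .$$
Also $T_0=o(B)$, $m(T_0)\le C$ and $m(B-\max_Jb_J)\ge\rho$. Integrating this differential inequality proves the claim. ∎

**Theorem 2 (main result).** *Under Assumptions 1 and 2, cKG satisfies*
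$$\frac{OC(x_{\rm end})}{\sqrt{\log B/B}}\to\Lambda\qquad\text{and}\qquad\frac{R_{\rm end}}{\sqrt{\log B/B}}\to\Lambda$$
*in probability on $E_+$ as $B\to\infty$.*

*Proof:* Localise, and put $D_1=(1-C\varepsilon)/(2\Lambda^2\ell)$ and $D_2=\ell^2/(2B)$. The function
$$\Psi(x)=\int_0^x\min(3D_1s^2,D_2)\,ds$$
is convex and lies between $\min(D_1x^3,D_2x/3)$ and $\min(D_1x^3,D_2x)$. Lemmas 7 and 8 give
$$(1-o(1))B\le\frac1{2D_1\rho^2}+\frac3{D_2}\log\frac C\rho .$$
Either $\rho<1/B$ or the last term is $O(B/\ell)$. In both cases $\rho\le(1+C\varepsilon)\Lambda\omega_B$.

Let $W$ be either $R_{\rm end}\mathbf 1_{\mathcal L}/(\Lambda\omega_B)$ or $OC(x_{\rm end})\mathbf 1_{\mathcal L}/(\Lambda\omega_B)$. The event $\mathcal L$ is determined by the data, so $\mathbb E_0W\le1+C\varepsilon$ for both choices.

By Markov's inequality, $R_{\rm end}\le\ell\omega_B$ with probability $1-o(1)$. Lemma 4 and (5) then give $W\ge1-3\varepsilon$ with probability $1-o(1)$. As $W\ge0$,
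$$\mathbb E_0|W-1|=\mathbb E_0(W-1)+2\,\mathbb E_0(1-W)_+\le C\varepsilon+o(1).$$
Since $\varepsilon$ can be chosen arbitrarily small, both limits follow. ∎

**Theorem 3.** *In probability on $E_+$, cKG satisfies $N_k/B\to\pi_k^*$ for every $k\in\mathcal A$. For every $\delta>0$, all but $o_P(B)$ of its evaluations lie within distance $\delta$ of $x^*$.*

*Proof:* Put $\tilde N_k=C+\sum_i\varrho_k(x_{\rm end},x_i)^2\le C+N_k$. Theorem 2, Lemma 4 and (3) give
$$\sum_{\mathcal A}\lambda_k\sigma_k(\tilde N_k/B)^{-1/2}\le\Lambda+o_P(1).$$
The realised budget shares are admissible in (2). By compactness and uniqueness of $\pi^*$, they approach the set of minimisers, and both $\tilde N_k/B$ and $N_k/B$ tend to $\pi_k^*$.

A minimiser gives no share to tasks that contain no active constraint. For $k\in\mathcal A$, we have shown that $\sum_i(1-\varrho_k(x_{\rm end},x_i)^2)=o_P(B)$. The kernel has a spectral density, so $1-\varrho_k^2$ is bounded away from zero at distances of at least $\delta/2$. Finally, $x_{\rm end}\to x^*$ in probability, because $OC(x_{\rm end})\to0$ and $x^*$ is unique. ∎

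### A.4 Deterministic Constraints

**Lemma 9.** *Let $\theta^\circ\in E_0$, and let $\{0,\dots,K\}$ be a task. Every local posterior satisfies $R^{2+\beta}\le C\ell G'$, where $G'=G+B^{-3}$.*

*Proof:* As $R\le C$, we may assume $\ell G'\le1$.

We first bound the uncertainty in the constraints, by a comparison in the spirit of constrained Expected Improvement. Fix $k\in\mathcal A$ and $t$. Evaluate at $u=(a,t)$, where $a_k=-s_k(0,t)/2$ and the other components of $a$ vanish. Then $s_k(u)\ge|a_k|$. The event $O$ that all constraints in $\mathcal A$ hold at $u$ is observed, and has probability at least $2^{-K}\Phi(-1)$.

Recommend $u$ on $O$ and $x_r$ otherwise. Since $0<\mu_0(x_r)\le\hat f$, the gain is at least $\mathbb P(O)(\mu_0(u)-\hat f)-\mathrm{neg}$. By (4), $\mu_0(u)-\hat f\ge cs_k(0,t)-C|t|^2$. Therefore
$$s_k(0,t)\le C(G'+|t|^2).\tag{13}$$
Taking $t=0$ gives $S\le CG'$. A finite difference with step $\sqrt{G'}$ gives $\operatorname{Var}(\partial_{t_i}e_k(0))\le CG'$.

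For the objective, let $y_\pm$ have $t_i=\pm\sqrt{G'}$, $a_k=C_1\sqrt\ell G'$ for $k\in\mathcal A$, and other coordinates zero. For a large constant $C_1$, (13) gives $a_k\ge3\sqrt\ell\,s_k(y_\pm)$. Each of these points is thus infeasible with probability at most $CG'$.

Evaluate at any $u$ and recommend $y_{\operatorname{sign}Z_0}$, or the opposite point if that rule is better. Since $V\le\hat f$, the gain is at least
$$\frac{|v_0(y_+)-v_0(y_-)|}{\sqrt{2\pi}}-C\sqrt\ell G'\ \ge\ c\sqrt{G'}\,|\partial_{t_i}v_0(0)|-C\sqrt\ell G'.$$
The gain is also at most $CG'$. So $|\partial_{t_i}v_0(0)|^2\le C\ell G'$ for every $u$, and Lemma 1(iii) gives $\operatorname{Var}(\partial_{t_i}e_0(0))^{2+\beta}\le C\ell G'$.

Lemma 5 with $z=3\sqrt\ell$ now yields $R\le C\sqrt\ell G'+C(\ell G')^{1/(2+\beta)}$, which proves the claim. ∎

**Theorem 4.** *(a) Let $\{0,\dots,K\}$ be a task. On $E_0$, both $OC(x_{\rm end})$ and $R_{\rm end}$ are $O_P((\log B/B)^{(\nu-1)/\nu})$ under cKG.*

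*(b) Let $\sigma_0>0$. Put $\zeta_B=B^{-(\nu-1)/\nu}$ if the objective has a Matérn kernel of smoothness $\nu$, and $\zeta_B=1/B$ otherwise. For every policy, with or without an initial design,*
$$\lim_{\delta\to0}\limsup_{B\to\infty}\mathbb P\big(E,\ |\bar{\mathcal A}|<d,\ OC\le\delta\zeta_B\big)=0.$$

Thus, for a noisy objective and $|\bar{\mathcal A}|<d$, the exponents in (a) cannot be improved for Matérn-$\nu$ or squared exponential priors.

*Proof:* (a) Localise, and apply Lemmas 8 and 9 with $\Psi(x)=(cx^{2+\beta}/\ell-B^{-3})_+$. If $\rho\ge(\ell/B)^{1/(1+\beta)}$, then $\Psi(x)\ge cx^{2+\beta}/(2\ell)$ for $x\ge\rho$, and so $B\le C\ell\rho^{-1-\beta}$. In all cases $\rho\le C(\ell/B)^{1/(1+\beta)}$. Since $1/(1+\beta)=(\nu-1)/\nu$, Markov's inequality proves (a).

(b) For every $x$ and unit vector $h$, the posterior variance of $\partial_hf(x)$ is at least $c\zeta_B$. In general this follows from Lemma 1(ii), with $\psi$ the prior covariance of $\partial_hf(x)$ and $f(\cdot)$. In the Matérn case, $H_0$ is the Sobolev space of order $\nu+d/2$. We then take $\psi=\tau^\nu\psi_0((\cdot-x)/\tau)$, where $\tau=B^{-1/(2\nu)}$ and $\psi_0$ is a smooth bump function with $\partial_h\psi_0(0)=1$.

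By the covering used in the localisation, it suffices to consider the event $\|\theta-\theta^\circ\|<\eta$ for one regular $\theta^\circ$ with $|\bar{\mathcal A}|<d$. Let $x$ be the recommendation. Choose a unit vector $h$ orthogonal to all $\nabla c_k(x)$, $k\in\bar{\mathcal A}$, as a function of the data and the constraints.

If $OC(x)\le\delta\zeta_B$, then Lemma 3 gives $|x-x^*|\le C\sqrt{\delta\zeta_B}$. The gradient of the Lagrangian is Lipschitz and vanishes at $x^*$, so $|\partial_hf(x)|\le C\sqrt{\delta\zeta_B}$. Given the data and the constraints, $\partial_hf(x)$ is Gaussian with variance at least $c\zeta_B$. The last inequality therefore has probability at most $C\sqrt\delta$. ∎
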